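# The Price of Optional Stopping for Retrained Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime-valid risk control produces a sequence of prediction sets whose miscoverage rates all stay below $\alpha$, with probability $1-\delta$, as data accumulate. With a fixed model the sets are nested, so the guarantee survives when the time of use is chosen separately for each test point. We show that this property is incompatible with learning the optimal sets, and we determine its cost. With $K$ labels and unlimited data, consider the worst-case ratio between the size of the sets and the Bayes-optimal size at level $\beta$. Up to an additive one and a factor $1-\delta$, its smallest possible value is the root $\rho$ of $K\,\mathbb E[\rho^{-N}]=1$, where $N$ is the number of uniform random variables needed for their sum to exceed $\alpha/\beta$. At $\beta=\alpha$ this gives $\rho\sim\sqrt{K/2}$. A simple wrapper around any retraining scheme attains this ratio. For $\beta<\alpha$, the price falls to exact order $\log\log K$ if the stopping rule sees only the sets, and to a constant if it sees only their sizes. In regression with Gaussian noise of scale $\sigma$, the price is of order $\sqrt{\log\log(1/\sigma)}$.

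## 1 Introduction

A prediction set $C(X)$ lists the outcomes that are plausible for a covariate $X$. Conformal methods calibrate it to miss the outcome $Y$ with probability at most $\alpha$ (Vovk et al., 2005). For a growing data set $\mathcal D_n$, Hultberg et al. (2026) construct sets that satisfy

$$
\mathbb P\Big(\forall n:\ \mathbb P\big(Y\notin C_n(X)\mid \mathcal D_n\big)\le\alpha\Big)\ge1-\delta. \tag{1}
$$

The cost is a correction of order $\sqrt{n^{-1}\log\log n}$, which vanishes. Their model is fixed, and they identify online model updates as a direction for future work.

The purpose of an anytime guarantee is to leave the time of use free. A patient's set of diagnoses may be revised as the system learns, and a physician may act once it looks conclusive. Different hospitals may freeze different versions of a system. In both cases the time $\tau$ depends on the test point, and the relevant error is $Y\notin C_\tau(X)$. For a fixed model, (1) controls this error too, because the sets can be taken nested.

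With retraining, (1) is still easy to obtain, and the sets can approach the Bayes-optimal size. But (1) no longer protects $C_\tau$, since different models err on different test points. Dividing $\alpha$ over time restores protection, but leaves almost nothing for a model that becomes good late. We ask how efficient any method can be if it must both keep learning and permit optional stopping.

The paper makes three contributions.

1. When the stopping rule may depend on the covariate, we determine the optimal loss of efficiency up to an additive one and a factor $1-\delta$. It is polynomial in the number $K$ of labels and persists as $n\to\infty$. The optimal method is a wrapper with a guarantee at every sample size.
2. When the rule sees only the reported sets, we show that the loss has exact order $\log\log K$. When it sees only their sizes, the loss is bounded in $K$. These two results compare with an oracle at any fixed level below $\alpha$.
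3. We show that a permanent loss occurs even in regression with homoscedastic Gaussian noise. It obeys an iterated-logarithm law in the noise level.

## 2 Problem Formulation

The points $(X_1,Y_1),(X_2,Y_2),\dots$ and the test point $(X,Y)$ are i.i.d. from an unknown $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a standard Borel space. Except in Section 4.4, $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. We write $\mathcal D_n$ for the first $n$ points and $\mathcal D$ for the whole stream. Any training randomness is included in them. Throughout, $\alpha,\beta,\delta\in(0,1)$.

### 2.1 Risk and Size of a Prediction Set

A fixed prediction set $B$ has *risk* $R(B)=P(Y\notin B(X))$ and *size* $S(B)=\mathbb E|B(X)|$. Our benchmark is the Bayes-optimal size at level $\beta$ (Sadinle et al., 2019), counted as at least one label:

$$
S^*_P(\beta)=\max\Big\{1,\ \inf\{S(B):R(B)\le\beta\}\Big\}.
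$$

A *method* is a sequence of measurable sets $C_n=C_n(X,U,\mathcal D_n)\subseteq\mathcal Y$. The seed $U$ is drawn independently for each test point. It may contain uniform variables and unlabeled draws from $P_X$, although only Theorem 4.5(b) uses the latter. The size at time $n$ is $S_n=\mathbb E[\,|C_n|\mid\mathcal D]$.

### 2.2 Risk Control with Retraining

**Definition 2.1.** A *base sequence at level $\beta$* consists of prediction sets $B_n$ and numbers $u_n\in[1,K]$, computed from $\mathcal D_n$, such that for every $P$ the event

$$
\mathcal E=\{\forall n:\ R(B_n)\le\beta\ \text{ and }\ S(B_n)\le u_n\} \tag{2}
$$

has probability at least $1-\delta$. We write $v_n=\min_{i\le n}u_i$ for the best size certified so far.

This is guarantee (1) together with a bound on the sizes. No relation between successive sets is assumed.

**Example 2.2.** Retrain an arbitrary model whenever $n$ doubles. Calibrate each model and bound its size on later data, dividing $\delta$ among the models. This gives a base sequence. By Lemma A.1, there is also a base sequence at any level above $\beta$ with $\lim_n v_n\le S^*_P(\beta)$ with high probability. Thus (1) alone entails essentially no limiting cost.

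### 2.3 Risk Control with Optional Stopping

At time $n$ the user observes $O_n$. We consider three cases:

$$
O_n=|C_n|\quad(\text{size}),\qquad O_n=C_n\quad(\text{set}),\qquad O_n=(X,C_n)\quad(\text{covariate}).
$$

A *stopping time* is a finite $\tau$ such that $\{\tau\le n\}$ is determined by $\mathcal D$ and $O_1,\dots,O_n$.

**Definition 2.3.** A method is *valid* for a type of observation if, for every $P$,

$$
\boxed{\ \mathbb P\Big(\text{for all stopping times }\tau:\ \mathbb P(Y\notin C_\tau\mid\mathcal D)\le\alpha\Big)\ge1-\delta.\ } \tag{3}
$$

Its *inflation* is

$$
r=\sup_P\ \frac{\mathbb E[\limsup_n S_n]}{S^*_P(\beta)}.
$$

The *prices* $\pi_{\rm size}\le\pi_{\rm set}\le\pi_{\rm cov}$ are the infima of the inflation over valid methods of each type.

**Example 2.4.** If $C_1\supseteq C_2\supseteq\cdots$, then

$$
\mathbb P(\exists n:Y\notin C_n\mid\mathcal D)=\sup_n\mathbb P(Y\notin C_n\mid\mathcal D).
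$$

Hence (1) implies (3) for all three types. This covers the fixed-model method of Hultberg et al. (2026), which takes a running minimum of its thresholds.

Our goal is to determine the three prices.

## 3 Related Work

**Anytime-valid prediction sets.** Sample-conditional guarantees at a fixed time are given by Vovk (2012) and Bates et al. (2021), and time-uniform ones by Xu et al. (2024) and Hultberg et al. (2026). Scharfstein and Kuchibhotla (2026) refit the score over geometric epochs. Their random times may depend on the data stream but not on the test point. Cheng et al. (2026) obtain time-uniform guarantees under arbitrary sequential training, and Liang et al. (2026) bound the cumulative coverage error for stable learners. These guarantees concern the risks of the individual sets, whereas (3) concerns their joint behavior on one test point. The iterated-logarithm lower bounds of Farrell (1964) and Duchi and Haque (2024) concern estimation errors, which vanish with $n$.

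**Choosing among prediction sets.** Cascades (Fisch et al., 2021), early-exit networks (Jazbec et al., 2024) and early classification (Ringel et al., 2024) produce several predictions per test point from a system trained in advance. Gasparin and Ramdas (2024) merge given sets, and Hegazy et al. (2025) select among them. Choe and Ramdas (2024) study how anytime validity depends on the filtration. To our knowledge, the optimal efficiency under (3) for a method that keeps learning has not been determined before.

**Online search and impossibility arguments.** At $\alpha=\beta$, equation (4) below is the equation for the competitive ratio of continuous min-search. This is the large-$k$ limit in Lorenz et al. (2009), who build on El-Yaniv et al. (2001), and our wrapper then follows their threshold rule. Randomly offset thresholds are standard in online algorithms (Chrobak and Kenyon-Mathieu, 2006). Search lower bounds do not apply directly here, since a statistical method may construct any set instead of choosing among offers. Our lower bounds iterate the device of hiding structure at a fine scale in the covariate, familiar from Lei and Wasserman (2014) and Barber (2020). Pooling a test point with decoys borrows the idea of $k$-anonymity (Sweeney, 2002).

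## 4 Main Results

We first construct valid methods and then prove that they are optimal. All proofs are in Appendix B.

### 4.1 Stopping Rules that See the Covariate

**Intuition.** We spend $\alpha$ when the size falls, however long that takes. Intersecting with a base set costs at most $\beta$, so a test point can afford $a=\alpha/\beta$ intersections on average. Each test point receives a list of size thresholds and adopts a base set whenever one is reached. A random offset staggers these lists, so that the population always holds a mixture of recent sets.

Let $V_1,V_2,\dots$ be i.i.d. uniform on $[0,1]$, and put

$$
N(c)=\min\{n\ge0:V_1+\dots+V_n>c\},\qquad c\in\mathbb R.
$$

Let $\rho>1$ be the unique solution of

$$
\boxed{\ K\,\mathbb E\big[\rho^{-N(a)}\big]=1,\qquad a=\alpha/\beta,\ } \tag{4}
$$

and define the *schedule* $s(c)=K\,\mathbb E[\rho^{-N(c)}]$.

**Theorem 4.1.** *Take any base sequence at level $\beta$, and let $U$ be uniform on $[0,1)$. For each integer $i\ge0$ with $U+i\le a$, let $\nu_i$ be the first $n$ with $u_n\le s(U+i)$. Set*

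$$
C_n=\bigcap_{i:\ \nu_i\le n}B_{\nu_i}(X),
$$

*where an empty intersection is $\mathcal Y$. On the event $\mathcal E$,*

$$
\mathbb P(\exists n:Y\notin C_n\mid\mathcal D)\le\alpha
\qquad\text{and}\qquad S_n\le\rho\,v_n\quad\text{for all }n.
$$

The first inequality protects every random time, even one that depends on $Y$.

**Corollary 4.2.** $\pi_{\rm cov}\le\rho$.

**Remark 4.3.** The proof uses only (2) and a union bound. It therefore applies to every monotone loss with $\ell(\mathcal Y,y)=0$ and $\ell(B\cap B',y)\le\ell(B,y)+\ell(B',y)$, including the false negative rate. It also applies under distribution shift, provided that (2) holds for the test distribution.

One can avoid choosing $\beta$ by using an error-spending function (Lan and DeMets, 1983) indexed by the logarithm of the size.

**Proposition 4.4.** *Replace $\beta$ in (2) by numbers $b_n\ge0$ computed from $\mathcal D_n$. Start with $z=K$. Whenever $u_nK^{b_n/\alpha}\le z$, intersect the current set with $B_n(X)$ and reset $z=u_n$. On $\mathcal E$,*

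$$
\mathbb P(\exists n:Y\notin C_n\mid\mathcal D)\le\alpha
\qquad\text{and}\qquad S_n\le\min_{i\le n}u_iK^{b_i/\alpha}\quad\text{for all }n.
$$

### 4.2 Stopping Rules that Do Not See the Covariate

If the user sees only the output, a method can limit what the output reveals about which test points are at risk. Let $\mathrm{kl}(\alpha,\beta)$ be the Kullback–Leibler divergence between Bernoulli distributions with means $\alpha$ and $\beta$.

**Theorem 4.5.** *Let $\beta<\alpha$ and take any base sequence at level $\beta$.*

*(a) Take a base set attaining $v_n$, and pad or truncate it to exactly $\min\{K,\lceil v_n/(\alpha-\beta)\rceil\}$ labels. This method is valid for size observations. Moreover,*

$$
\pi_{\rm size}\le1+\frac1{\alpha-\beta}.
$$

*(b) Let $L=\lfloor\log_2K\rfloor$ and $m=1+\lfloor\log L/\mathrm{kl}(\alpha,\beta)\rfloor$. Let $X^{(1)}=X$, and let $X^{(2)},\dots,X^{(m)}$ be unlabeled draws, kept fixed over time. For $1\le j\le L$, let $B^{(j)}$ be the first base set with $u_n\le K2^{-j}$. Report*

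$$
C_n=\bigcup_{i=1}^mB^{(j)}(X^{(i)})
$$

*for the largest $j$ available at time $n$, or $\mathcal Y$ if there is none. This method is valid for set observations, and $S_n\le2mv_n$ for all $n$ on $\mathcal E$. Moreover,*

$$
\pi_{\rm set}\le2+\frac{2\log\log_2K}{\mathrm{kl}(\alpha,\beta)}.
$$

### 4.3 Optimality of the Prices

The next results apply to all methods, whether or not they use a base sequence or nested sets. We take $\mathcal X=[0,1)$. The bounds hold even if $X$ is known to be uniform.

**Theorem 4.6.** *If $2\alpha+\beta\le1-1/\rho$, then*

$$
(1-\delta)(\rho-1)\ \le\ \pi_{\rm cov}\ \le\ \rho.
$$

*The lower bound holds even if (3) is required only for times $\tau$ that are deterministic functions of $X$.*

For $\alpha=\beta=0.1$, the condition holds for every $K\ge3$.

**Proposition 4.7.** *Let $J=\lfloor a\rfloor$. Then $K^{1/(2a+2)}\le\rho\le K^{1/(J+1)}$, and for fixed $a$ and $K\to\infty$,*

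$$
\rho\sim(J+1-a)\left(\frac K{(J+1)!}\right)^{1/(J+1)}.
$$

*For $\alpha=\beta$, equation (4) reads $(1-1/\rho)e^{1/\rho}=1-1/K$, and $\rho\sim\sqrt{K/2}$.*

Thus, for fixed $\alpha<1/3$ and $\beta\le\alpha$, the price $\pi_{\rm cov}$ stays bounded in $K$ exactly when $\beta=O(\alpha/\log K)$.

**Theorem 4.8.** *Fix $\alpha,\beta,\delta$ with $(1-\alpha)(1-\delta)>1/2$. As $K\to\infty$,*

$$
\pi_{\rm set}\ge\Big((1-\alpha)(1-\delta)-\tfrac12-o(1)\Big)\frac{\log\log K}{\log(e/\beta)}.
$$

*In particular, $\pi_{\rm set}=\Theta(\log\log K)$ when $\beta<\alpha$.*

**Remark 4.9.** The proof also shows how little (1) says about optional stopping. Suppose a method satisfies (1) and has inflation $o(\log\log K)$. Then, for some $P$, a rule that looks only at one earlier set reduces its *coverage* to at most $\alpha+\delta+o(1)$. This follows from (12).

### 4.4 Regression with Gaussian Noise

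Let $\mathcal X=[0,1)$ and $\mathcal Y=\mathbb R$, and let $|\cdot|$ denote length. Let $\mathcal P_\sigma$ consist of the distributions with $X$ uniform and $Y=f(X)+\sigma\xi$, where $f$ is measurable and $\xi$ is an independent standard normal variable. Validity is still required for all $P$. For a given method, put

$$
W(\sigma)=\sup_{P\in\mathcal P_\sigma}\mathbb E[\limsup_nS_n].
$$

**Theorem 4.10.** *With the infimum taken over methods valid for covariate observations,*

$$
(1-\alpha)(1-\delta)\ \le\ \inf\ \limsup_{\sigma\downarrow0}\frac{W(\sigma)}{2\sigma\sqrt{2\log\log(1/\sigma)}}\ \le\ 1.
$$

The oracle width at any fixed level is proportional to $\sigma$. Hence no valid method stays within a constant factor of it.

## 5 Numerical Illustration

The table gives the root of (4) for $\alpha=10\%$. The condition of Theorem 4.6 holds in every entry.

| Oracle level | $K=10$ | $K=100$ | $K=1000$ | $K=10^4$ |
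|---|---|---|---|---|
| $\beta=10\%$ | 2.6 | 7.4 | 22.7 | 71.0 |
| $\beta=5\%$ | 1.7 | 3.1 | 6.1 | 12.5 |
| $\beta=2.5\%$ | 1.3 | 1.8 | 2.5 | 3.5 |

With 1000 labels and $\delta=5\%$, every method valid for covariate observations has, for some distribution, an expected limiting size more than 20 times the optimum at the same level. A wrapper around models calibrated at $2.5\%$ loses at most a factor 2.5 relative to their certified sizes.

## 6 Conclusion

For a fixed model, protection against optional stopping costs only a vanishing correction. For a method that keeps learning, the cost is permanent and depends on what the user sees. It is polynomial in $K$ for covariates and, when $\beta<\alpha$, iterated-logarithmic for sets and bounded for sizes.

These are worst-case statements. The polynomial lower bound uses a highly irregular function of the covariate, and Proposition 4.4 can do much better on favorable distributions. The decoy construction needs unlabeled draws and has large constants. We have not determined the order of $\pi_{\rm set}$ at $\beta=\alpha$, which our results place between $\log\log K$ and $\sqrt K$.

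## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Bates, S., Angelopoulos, A., Lei, L., Malik, J., and Jordan, M. (2021). Distribution-free, risk-controlling prediction sets. *Journal of the ACM* 68.

Cheng, C., Liang, R., and Barber, R. F. (2026). Rolling conformal prediction in sequential model training. arXiv:2609.26951.

Choe, Y. J. and Ramdas, A. (2024). Combining evidence across filtrations. Preprint.

Chrobak, M. and Kenyon-Mathieu, C. (2006). Competitiveness via doubling. *SIGACT News* 37.

Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. *COLT*.

El-Yaniv, R., Fiat, A., Karp, R. M., and Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica* 30.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35.

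Fisch, A., Schuster, T., Jaakkola, T., and Barzilay, R. (2021). Efficient conformal prediction via cascaded inference with expanded admission. *ICLR*.

Gasparin, M. and Ramdas, A. (2024). Merging uncertainty sets via majority vote. Preprint.

Hegazy, M., Aolaritei, L., Jordan, M. I., and Dieuleveut, A. (2025). Valid selection among conformal sets. Preprint.

Hultberg, B., Zachariah, D., and Ribeiro, A. H. (2026). Anytime-valid conformal risk control. arXiv:2602.04364.

Jazbec, M., Forré, P., Mandt, S., Zhang, D., and Nalisnick, E. (2024). Early-exit neural networks with nested prediction sets. *UAI*.

Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. *Biometrika* 70.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B* 76.

Liang, J., Ren, Z., and Chen, Y. (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

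Lorenz, J., Panagiotou, K., and Steger, A. (2009). Optimal algorithms for k-search with application in option pricing. *Algorithmica* 55.

Ringel, L., Cohen, R., Freedman, D., Elad, M., and Romano, Y. (2024). Early time classification with accumulated accuracy gap control. *ICML*.

Sadinle, M., Lei, J., and Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *JASA* 114.

Scharfstein, K. E. and Kuchibhotla, A. K. (2026). Time-uniform conformal and PAC prediction. arXiv:2602.06297.

Sweeney, L. (2002). k-anonymity: a model for protecting privacy. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems* 10.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Xu, Z., Karampatziakis, N., and Mineiro, P. (2024). Active, anytime-valid risk controlling prediction sets. *NeurIPS*.

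## Appendix A. Background: Base Sequences, the Schedule and Hidden Refinements

**Lemma A.1.** *For every $\beta'>\beta$ and $\delta'\in(0,1)$, there is a base sequence at level $\beta'$ with the following property. For every $P$, with probability at least $1-\delta'$, both $\mathcal E$ and $\lim_nv_n\le S^*_P(\beta)$ hold.*

*Proof.* Identify prediction sets with subsets of $\mathcal X\times\mathcal Y$. Let $A_1,A_2,\dots$ list a countable generating algebra, with each member appearing infinitely often. Let $\hat R_n$ and $\hat S_n$ be the empirical risk and size of $A_n$ on $\mathcal D_n$, and put

$$
\gamma_n=\sqrt{\frac{\log(4n(n+1)/\delta')}{2n}}.
$$

By Hoeffding's inequality, with probability at least $1-\delta'$, all errors in $\hat R_n$ and $\hat S_n/K$ are at most $\gamma_n$. If $\hat R_n+\gamma_n\le\beta'$, take $B_n=A_n$ and let $u_n$ be $\hat S_n+K\gamma_n$ clipped to $[1,K]$. Otherwise take $B_n=\mathcal Y$ and $u_n=K$. Then $\mathcal E$ holds on the Hoeffding event.

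Let $R(B)\le\beta$ and $0<\eta<\beta'-\beta$. Some member $A$ of the algebra has $\mathbb E|A(X)\triangle B(X)|\le\eta$. Its risk and size exceed those of $B$ by at most $\eta$. On the same event, it is accepted at all sufficiently late appearances, so $\lim_nv_n\le\max\{1,S(B)+\eta\}$. ∎

**Lemma A.2.** *The schedule is nonincreasing and equals $K$ on $(-\infty,0)$. It is continuous on $[0,\infty)$, with $s(0)=K/\rho$ and $s(a)=1$. With $\kappa=1-1/\rho$, for all $c\ge0$ and $t\in[0,1]$,*

$$
\rho\,s(c)=\int_{c-1}^cs(x)\,dx, \tag{5}
$$

$$
s(c+t)\le(1-\kappa t)\,s(c). \tag{6}
$$

*Proof.* Monotonicity and the stated values follow from the definitions. Conditioning on $V_1$ gives (5), which implies continuity.

For (6), condition on $N(c)=n$ and on $V_1,\dots,V_{n-1}$. The overshoot $V_1+\dots+V_n-c$ is then uniform on an interval $(0,l)$ with $l\le1$. It is therefore at most $t$ with probability at least $t$, and in that case $N(c+t)\ge N(c)+1$. Hence $s(c+t)\le(1-t+t/\rho)s(c)$. ∎

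All lower bounds use the following construction. It reveals information about the label in stages, so slowly that a method must respond to each stage before it can detect the next.

A *design* consists of a standard Borel state space, a label distribution $p_\omega$ for each state $\omega$, a state-valued step function $\omega_0$ on $[0,1)$, and Markov kernels $T_1,\dots,T_L$. We require

$$
\int p_{\omega'}\,T_j(\omega,d\omega')=p_\omega \tag{7}
$$

for every state $\omega$ that can occur after $j-1$ steps.

Take successively finer partitions $\Gamma_1,\dots,\Gamma_L$ of $[0,1)$ into finitely many intervals, with $\omega_0$ constant on the cells of $\Gamma_1$. Generate the step function $\omega_j$ by drawing one state from $T_j(\omega_{j-1}(x),\cdot)$ independently on each cell of $\Gamma_j$. Let $P_j$ be the random distribution with $X$ uniform and $Y\mid X\sim p_{\omega_j(X)}$.

In the lower-bound proofs, $\mathbb P$ denotes the experiment that first draws $\omega_1,\dots,\omega_L$ and then draws the data and the test point from $P_L$.

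**Lemma A.3.** *Fix a method, a design, $\varepsilon>0$ and $\Lambda<\infty$. Suppose that $\mathbb E[\limsup_nS_n]\le z_j$ under every distribution that can arise as $P_j$. Then there are partitions and times $n_0<\dots<n_L$ with the following property. For each $j$, the law of*

$$
\big(\mathcal D_{n_j},U,X,\omega_0(X),\dots,\omega_L(X),Y\big)
$$

*under $\mathbb P$ is within total variation distance $\varepsilon$ of a law $\mathbb Q_j$ under which:*

*(a) $\mathbb E\min\{|C_{n_j}|,\Lambda\}\le z_j+\varepsilon$;*

*(b) given $\mathcal D_{n_j},U,X,\omega_0(X),\dots,\omega_j(X)$, the later states follow $T_{j+1},\dots,T_L$, and $Y$ is drawn from the label distribution of the last state.*

*Proof.* Suppose that $\Gamma_1,\dots,\Gamma_j$ and the earlier times have been chosen. Define $\mathbb Q_j$ by drawing $\omega_1,\dots,\omega_j$, drawing the data from $P_j$, drawing $X$ and $U$, and continuing the chain from $\omega_j(X)$ with fresh randomness. This gives (b). Since $\mathbb E[\min\{|C_n|,\Lambda\}\mid\mathcal D]\le\min\{S_n,\Lambda\}$, the reverse Fatou lemma gives (a) for all large $n_j$. Choose such an $n_j$.

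For $j=L$ the two laws coincide. For $j<L$, choose $\Gamma_{j+1}$ with cells of length at most $\varepsilon/(n_j+1)^2$. With probability at least $1-\varepsilon$, the points $X,X_1,\dots,X_{n_j}$ lie in distinct cells. Condition on such covariates, on $U$, and on $\omega_1,\dots,\omega_j$. Whatever the later partitions are, the chains at these points evolve independently after step $j$. By (7), each training label has distribution $p_{\omega_j(X_i)}$. The conditional laws under $\mathbb P$ and $\mathbb Q_j$ therefore agree. ∎

For finite $\mathcal Y$ we take $\Lambda=K$. Constants in $O(\varepsilon)$ terms may depend on the design.

## Appendix B. Derivations

### Proof of Theorem 4.1

Fix a data stream in $\mathcal E$. Given $U$, the adopted sets are fixed and each has risk at most $\beta$. The expected number of thresholds is $\sum_{i\ge0}\mathbb P(U+i\le a)=a$. A union bound gives total risk at most $a\beta=\alpha$.

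If $v_n>K/\rho$, then $S_n\le K<\rho v_n$. Otherwise $v_n=s(c)$ for some $c\in[0,a]$. Let $c'$ be the point of $U+\mathbb Z$ in $(c-1,c]$. It is uniform on that interval.

If $c'\ge0$, the threshold $s(c')\ge v_n$ has been reached, so $C_n$ is contained in a base set of size at most $s(c')$. If $c'<0$, its size is at most $K=s(c')$. By (5),

$$
S_n\le\int_{c-1}^cs(x)\,dx=\rho\,v_n.\qquad∎
$$

### Proof of Corollary 4.2

Apply Theorem 4.1 to the sequence of Lemma A.1 with $\delta'\le\delta$. The method is valid and has inflation at most $\rho'+\delta'K$, where $\rho'$ solves (4) with $a'=\alpha/\beta'$.

As $\beta'\downarrow\beta$, we have $N(a')\to N(a)$ almost surely. Since $\mathbb E[x^{-N(a)}]$ is strictly decreasing in $x$, it follows that $\rho'\to\rho$. Finally, let $\delta'\downarrow0$. ∎

### Proof of Proposition 4.4

An adoption that changes $z$ to $z'$ has $b_n\le\alpha\log(z/z')/\log K$. These bounds telescope to at most $\alpha$, because $1\le z\le K$. On $\mathcal E$, the current size is at most $z$. After $B_i$ has been considered, $z\le u_iK^{b_i/\alpha}$ whether or not it was adopted, and $z$ never increases. ∎

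### Proof of Theorem 4.5

Fix a data stream in $\mathcal E$.

(a) The reported size depends only on the data, so $\tau$ is constant given $\mathcal D$. By Markov's inequality, truncation occurs with probability at most $\alpha-\beta$. The risk is therefore at most $\alpha$. Since $v_n\ge1$, the size is at most $(1+1/(\alpha-\beta))v_n$.

(b) Let $j\in\{0,\dots,L\}$ be largest with $v_n\le K2^{-j}$. Then $K2^{-j}<2v_n$, so $S_n\le2mv_n$.

Attach labels to the decoys so that the pairs $(X^{(i)},Y^{(i)})$ are i.i.d. from $P$, with $Y^{(1)}=Y$. The reported sequence is symmetric in these pairs, and hence so is $C_\tau$. Let $Z_j$ count the indices $i$ with $Y^{(i)}\notin B^{(j)}(X^{(i)})$, with $Z_j=0$ if $B^{(j)}$ never becomes available. Then

$$
\mathbb P(Y\notin C_\tau\mid\mathcal D)=\frac1m\sum_{i=1}^m\mathbb P(Y^{(i)}\notin C_\tau\mid\mathcal D)\le\frac1m\,\mathbb E[\max_jZ_j\mid\mathcal D].
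$$

Each $Z_j$ is binomial with success probability at most $\beta$. For $\theta=\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}>0$, we have $\log(1-\beta+\beta e^\theta)=\theta\alpha-\mathrm{kl}(\alpha,\beta)$. Jensen's inequality gives

$$
\theta\,\mathbb E[\max_jZ_j\mid\mathcal D]\le\log\sum_j\mathbb E[e^{\theta Z_j}\mid\mathcal D]\le\log L+m\big(\theta\alpha-\mathrm{kl}(\alpha,\beta)\big)\le m\theta\alpha.
$$

This proves validity. Both bounds on the prices follow from Lemma A.1, as in Corollary 4.2. ∎

### Proof of Theorem 4.6

The upper bound is Corollary 4.2. For the lower bound, fix a valid method with inflation $r$.

The label distribution will be a sum of flat layers on nested blocks of labels, plus one favored label. The layers become predictable one at a time, starting with the widest. A test point is served just before the layer containing its label becomes predictable.

**Step 1: weights of the layers.** Fix $L\ge2$ and put $h=a/(L-1)$. For $j=0,\dots,L-1$, set

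$$
c_j=jh,\qquad s_j=s(c_j),\qquad k_j=s(c_j-1).
$$

Lemma A.2 gives $1\le s_j<k_j\le K$. Define $w_{L-1},\dots,w_0$ successively by

$$
\sum_{l\ge j}w_l\,(k_l-s_j)_+=\beta. \tag{8}
$$

These weights are nonnegative. Indeed, $s_j\ge s_{j+1}$, so the terms with $l>j$ sum to at most $\beta$.

Put $e_l=k_l-\rho s_l$ and $\mu=\sum_lw_lk_l$. By (5),

$$
e_l=\int_{c_l-1}^{c_l}\big(k_l-s(c)\big)\,dc=\int_0^{c_l}\big(k_l-s(c)\big)_+\,dc.
$$

For the second equality, note that $s(c)\ge k_l$ for $c<c_l-1$, and that $s(c)=k_l=K$ for $c_l-1\le c<0$. The last integrand is nondecreasing, so

$$
h\sum_{j=0}^{l-1}(k_l-s_j)_+\le e_l\le h\sum_{j=1}^{l}(k_l-s_j)_+.
$$

Multiplying by $w_l$, summing, and using (8) gives

$$
\alpha-h\mu\le\sum_lw_le_l\le\alpha. \tag{9}
$$

We next check that $\mu\le1$. If $c_l\ge1$, then (6) gives $e_l\ge\kappa k_l/2$. By (9), these indices contribute at most $2\alpha/\kappa$ to $\mu$. If $c_l<1$, then $k_l-s_0=\kappa k_l$. By (8) with $j=0$, these indices contribute at most $\beta/\kappa$. Thus $\mu\le(2\alpha+\beta)/\kappa\le1$.

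**Step 2: the design.** For $k\in[1,K]$ and $x\in[0,1)$, let

$$
A(k,x)=\{y\in\mathcal Y:2\le y\le k+x\}.
$$

These blocks increase with $k$. They satisfy $|A(k,x)|<k$ and $\mathbb E|A(k,X)|=k-1$. Write $A_l=A(k_l,x)$ and

$$
q_j=1-\sum_{l\ge j}w_l|A_l|.
$$

Then $q_j>0$ for all $j$, and $q_L=1$.

A state records the step number $j$, the blocks at $x$, a favored label $g$, and an index $i$ giving the layer from which $g$ came. Initially $(g,i)=(1,-1)$. The label distribution after $j$ steps is

$$
p(y)=q_j\mathbf 1\{y=g\}+\sum_{l\ge j}w_l\mathbf 1\{y\in A_l\}.
$$

At step $j+1$, replace $(g,i)$ by $(y,j)$ with probability $w_j/q_{j+1}$ for each $y\in A_j$. Keep it with the remaining probability $q_j/q_{j+1}$. This satisfies (7).

After the last step, $Y=g$. Given the state after $j$ steps, the final pair equals $(y,j)$ with probability

$$
\frac{w_j}{q_{j+1}}\prod_{l=j+1}^{L-1}\frac{q_l}{q_{l+1}}=w_j\qquad\text{for each }y\in A_j. \tag{10}
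$$

Under any realization of $P_j$ with $j<L$, the set $\{g(x)\}\cup A(s_j,x)$ has size at most $s_j$. By (8), its risk is at most $\beta$. Hence $S^*_{P_j}(\beta)\le s_j$. Apply Lemma A.3 with $z_j=rs_j$ for $j<L$ and $z_L=K$.

**Step 3: the stopping time.** Let $I(x)$ be the final index $i$, and set $\tau=n_{\max\{I(X),0\}}$. For each realization of the design, this is a deterministic function of $X$. With probability at least $1-\delta$ over the data, validity implies that the event $\{I(X)\ge0,\ Y\in C_\tau\}$ has conditional probability at least $P_L(I(X)\ge0)-\alpha$. Averaging and using (10),

$$
\mathbb P\big(I(X)\ge0,\ Y\in C_\tau\big)\ge(1-\delta)\Big(\sum_jw_j(k_j-1)-\alpha\Big).
$$

On the other hand, Lemma A.3 and (10) give

$$
\mathbb P\big(I(X)=j,\ Y\in C_{n_j}\big)\le w_j\,\mathbb E_{\mathbb Q_j}|C_{n_j}|+\varepsilon\le r\,w_js_j+O(\varepsilon).
$$

Summing over $j$ and letting $\varepsilon\downarrow0$ yields

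$$
r\sum_jw_js_j\ge(1-\delta)\Big(\sum_jw_j(k_j-1)-\alpha\Big). \tag{11}
$$

By (9), $\mu\le1$ and $s_j\ge1$, the last bracket is at least

$$
\sum_jw_j(\rho s_j-1)-h\ \ge\ (\rho-1)\sum_jw_js_j-h.
$$

Also $\sum_jw_js_j\ge w_{L-1}\ge\beta/K$. Thus (11) gives $r\ge(1-\delta)(\rho-1-hK/\beta)$. Let $L\to\infty$. ∎

### Proof of Proposition 4.7

We have $N(a)\ge J+1$, which gives the upper bound. Wald's identity gives $\mathbb EN(a)\le2(a+1)$, and Jensen's inequality in (4) then gives the lower bound. In particular, $\rho\to\infty$ as $K\to\infty$. By dominated convergence,

$$
\frac{\rho^{J+1}}K=\mathbb E\big[\rho^{J+1-N(a)}\big]\longrightarrow\mathbb P\big(N(a)=J+1\big)=\frac{(J+1-a)^{J+1}}{(J+1)!}.
$$

The last expression is the volume of the simplex $\sum_{i\le J+1}(1-V_i)<J+1-a$.

For $a=1$, we have $\mathbb P(N(1)>n)=1/n!$, so $\mathbb E[x^{N(1)}]=1-(1-x)e^x$. ∎

### Proof of Theorem 4.8

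Fix a method with inflation $r$. For a positive integer $M$, put

$$
G=\lceil M/\beta\rceil,\qquad L=\binom GM,\qquad d=LM.
$$

Choose the largest $M$ with $Gd^L\le K$. Since $\log L\le M\log(eG/M)\le M\log(e/\beta)+1$, we have $\log\log(Gd^L)\le M\log(e/\beta)+O(\log M)$. Therefore

$$
M\ge(1-o(1))\frac{\log\log K}{\log(e/\beta)}.
$$

**The design.** Split $[0,1)$ into $G$ equal groups, and let $g(x)$ be the group of $x$. Give each group its own block of $d^L$ labels, arranged as the leaves of a $d$-ary tree of depth $L$. List the $M$-element sets of groups as $H_1,\dots,H_L$, and put $H_0=\emptyset$.

After $j$ steps, the state at $x$ is a node at depth $j-\mathbf 1\{g(x)\in H_j\}$ in its group's tree. The label is uniform on the leaves below that node. These depths are nondecreasing in $j$, and each step moves to a uniform descendant at the required depth. Thus (7) holds.

Under $P_j$, report those leaves when $g(x)\notin H_j$, and the empty set otherwise. This has risk at most $M/G\le\beta$ and size at most $d^{L-j}$. Apply Lemma A.3 with $z_j=rd^{L-j}$.

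**The stopping time.** At time $n_0$, let $H$ consist of the $M$ groups whose blocks contain the most labels of $C_{n_0}$, breaking ties by index. Set $\tau=n_j$, where $H_j=H$. This is a stopping time for set observations.

A block outside $H$ contains at most $|C_{n_0}|/M$ reported labels. Under $\mathbb Q_0$, the label is conditionally uniform on its block. Therefore

$$
\mathbb P(Y\in C_{n_0})\le\mathbb P(g(X)\in H)+r/M+O(\varepsilon).
$$

Under $\mathbb Q_j$, on the event $g(X)\in H_j$, the label is conditionally uniform on $d^{L-j+1}$ leaves. Thus $\mathbb P(g(X)\in H_j,\ Y\in C_{n_j})\le r/d+O(\varepsilon)$, and

$$
\mathbb P(Y\in C_\tau)\le\mathbb P(g(X)\notin H)+Lr/d+O(\varepsilon).
$$

Adding the two bounds gives

$$
\mathbb P(Y\in C_{n_0})+\mathbb P(Y\in C_\tau)\le1+2r/M+O(\varepsilon). \tag{12}
$$

If the method is valid for set observations, each term on the left is at least $(1-\alpha)(1-\delta)$. Letting $\varepsilon\downarrow0$ gives $r\ge M\big((1-\alpha)(1-\delta)-\frac12\big)$. The matching upper bound is Theorem 4.5(b). ∎

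### Proof of Theorem 4.10

**Upper bound.** Fix $\eta>0$ and choose $b_j$ proportional to $j^{-1-\eta}$ with $\sum_{j\ge1}b_j=\alpha$. List the finite unions of rational rectangles in $[0,1)\times\mathbb R$, each infinitely often. Give them the risk bounds $\hat R_n+\gamma_n$ from the proof of Lemma A.1, with $\delta'=\delta$. For each $j$, adopt the first set with area at most $(1+\eta)^{-j}$ and risk bound at most $b_j$. Report the intersection of the sets adopted so far. A union bound proves validity.

Under $P\in\mathcal P_\sigma$, the band $f(x)\pm\sigma\sqrt{2\log(1/b_j)}$ has risk strictly below $b_j$. Since $P$ has a bounded density, unions of rectangles approximate both its area and its risk. By the strong law, a set is almost surely adopted for $j$ whenever

$$
(1+\eta)^{-j}>2\sigma\sqrt{2\log(1/b_j)}.
$$

For small $\sigma$, let $j=O(\log(1/\sigma))$ be the largest such index. The inequality fails at $j+1$, so

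$$
W(\sigma)\le(1+\eta)^{-j}\le\big((1+\eta)^{3/2}+o(1)\big)\,2\sigma\sqrt{2\log\log(1/\sigma)}.
$$

Let $\eta\downarrow0$.

**Lower bound.** Put $q=(1-\alpha)(1-\delta)$. Suppose that a valid method has $W(\sigma)\le2\theta\sigma\sqrt{2\log\log(1/\sigma)}$ for all $\sigma\le\sigma_0$, where $0<\theta<q$. Fix $\theta'\in(\theta/q,1)$. For large $L$, put

$$
t=\theta'\sqrt{2\log L},\qquad\sigma_j=\sigma_0L^{-j}\quad(j<L),\qquad\sigma_L=0.
$$

Uniformly in $j<L$, we have $W(\sigma_j)\le2\sigma_j(\theta+o(1))\sqrt{2\log L}$.

Use the design with $f_0=0$, transitions $f_{j+1}\sim\mathcal N(f_j,\sigma_j^2-\sigma_{j+1}^2)$, and label distribution $\mathcal N(f_j,\sigma_j^2)$ after $j$ steps. Then (7) holds and $P_j\in\mathcal P_{\sigma_j}$ for $j<L$. Apply Lemma A.3 with $z_j=W(\sigma_j)$ for $j<L$, $z_L=\infty$ and $\Lambda=2t\sigma_0$.

For $j<L$, let $F_j=C_{n_0}\cap\dots\cap C_{n_j}$ and $\chi_j=\mathbb P(Y\in F_j)$. Under $P_L$, the label is a function of $X$. A user can therefore stop at the first of $n_0,\dots,n_j$ at which it is excluded, or at $n_j$ if there is none. Validity gives $\chi_j\ge q$.

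Let $1\le j<L$, and let $E_j$ be the interval $f_j(X)\pm t\sigma_j$. Under $\mathbb Q_j$, the conditional density of $Y$ on $E_j$ is at least $\varphi(t)/\sigma_j$, where $\varphi$ is the standard normal density. Hence

$$
\chi_{j-1}-\chi_j\ge\frac{\varphi(t)}{\sigma_j}\Big(\mathbb E|F_{j-1}\cap E_j|-W(\sigma_j)\Big)-O(\varepsilon).
$$

Under $\mathbb Q_{j-1}$, the conditional laws of $f_j(X)+w$ and $Y$ are $\mathcal N(f_{j-1}+w,\sigma_{j-1}^2-\sigma_j^2)$ and $\mathcal N(f_{j-1},\sigma_{j-1}^2)$. For $|w|\le t\sigma_j$, their total variation distance is $O(t/L)$. Consequently,

$$
\mathbb E|F_{j-1}\cap E_j|=\int_{-t\sigma_j}^{t\sigma_j}\mathbb P\big(f_j(X)+w\in F_{j-1}\big)\,dw\ge2t\sigma_j\big(q-O(t/L)\big)-O(\varepsilon).
$$

Since $\theta'q>\theta$, taking $L$ large and then $\varepsilon$ small gives $\chi_{j-1}-\chi_j\ge\varphi(t)$ for all $1\le j<L$. Summing,

$$
1\ge(L-1)\varphi(t)=\frac{(L-1)L^{-\theta'^2}}{\sqrt{2\pi}},
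$$

which is false for large $L$. ∎
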